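\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem,booktabs,cite,hyperref}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Po}{\mathbf P}
\newcommand{\To}{\mathbf T}
\newcommand{\reg}{\mathcal R}
\newcommand{\tik}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\clW}{\mathfrak W}
\newcommand{\clC}{\mathfrak C}
\newcommand{\clS}{\mathfrak S}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

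\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\arabic*),topsep=0.5em,itemsep=0em}
\allowdisplaybreaks

\title{Sharp worst-case norm rates\\ for critical point regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Critical point regularization solves an inverse problem by computing a stationary point of a possibly non-convex Tikhonov functional. For noise level $\delta$ and regularization parameter $\al\asymp\delta$, its basic error estimate is stated in a Bregman distance, which depends on the regularizer. This paper determines which rate in the norm the best regularizer can guarantee. We consider compact injective operators whose consecutive singular values have bounded ratios, and compact signal classes on which the inverse is H\"older continuous with exponent $\theta\in(0,1)$. For $\al\asymp\delta$ and the worst signal class, the optimal exponent is $\theta/2$ for convex regularizers, $\theta/2$ for regularizers with Lipschitz gradient, and $\theta/(1+\theta)$ for weakly convex regularizers. The regularizer may be adapted to the noise level within uniform bounds, and we use this freedom to attain the last exponent. The upper bounds hold for all critical points, and the lower bounds hold already for global minimizers. We also find the sharp dependence on a polynomially small tolerance in the critical point equation.
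\end{abstract}

\section{Introduction}

Linear inverse problems ask for a signal $p$ given data $y^\delta$ with $\norm{y^\delta-\Ao p}\le\delta$, where $\Ao\colon\X\to\Y$ has no continuous inverse. Variational methods stabilize this task by means of the Tikhonov functional
\begin{equation}\label{eq:tik}
\tik_{\al,y^\delta}(x)=\tfrac12\norm{\Ao x-y^\delta}^2+\al\reg(x).
\end{equation}
Learned regularizers $\reg$ are often non-convex, and then a solver can only be expected to return an approximate critical point. Obmann and Haltmeier proved that critical points still give a regularization method \cite{OH22} and derived rates for it \cite{OH23}. For $\al\asymp\delta$, under a source condition and a restriction on the non-convexity, the absolute symmetric Bregman distance to the limit is $\mathcal O(\delta)$. Estimates in the same distance have since been obtained for equilibrium methods \cite{OHH} and for weakly convex frame-based regularizers \cite{ESH}. Weak convexity has also become a common design constraint for learned regularizers \cite{GNU,SBMS}.

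A Bregman distance need not control the norm, and it does not allow two regularizers to be compared. We therefore ask how good a norm rate the method of \cite{OH23} can deliver when $\reg$ is chosen as well as possible. There is a natural benchmark. Suppose that the signal lies in a compact set $\M$ on which $\norm{p-q}\le K\norm{\Ao(p-q)}^\theta$, with $0<\theta<1$. Then a search over $\M$ for a signal that fits the data has error $\mathcal O(\delta^\theta)$.

We show that for $\al\asymp\delta$ weakly convex regularizers cannot always reach this benchmark, and we determine the exact loss. Let $\Ao$ be compact and injective, with bounded ratios of consecutive singular values. Let the critical point equation be solved up to a residual $\al\eta$, where $0\le\eta\le\delta^\beta$ for some $\beta>0$. For the worst class $\M$, the best error bound valid for all such points has the following order.
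\begin{center}
\begin{tabular}{lc}
\toprule
regularizer & optimal error bound\\
\midrule
convex & $\delta^{\theta/2}+\eta^{\theta/(2-\theta)}$\\
smooth (Lipschitz gradient) & $\delta^{\theta/2}+\eta^{\theta/(2-\theta)}$\\
weakly convex & $\delta^{\theta/(1+\theta)}+\eta^{\theta}$\\
\bottomrule
\end{tabular}
\end{center}
In the worst case, smooth non-convex regularizers thus gain nothing over convex ones. Weakly convex regularizers are sums of a convex and a smooth functional, and yet they do strictly better than either kind. For $\theta=1/2$ and $\eta=0$ the exponents are $1/4$, $1/4$ and $1/3$, against the benchmark $1/2$.

In the table, $\reg$ may depend on $\Ao$, $\M$, $\delta$ and $\eta$, provided that its regularity constants stay bounded. The first two rates are attained by one fixed regularizer. For the third we adapt the regularizer to $\delta$ and $\eta$. With a fixed regularizer and $\eta=0$ we attain it only along a sequence of noise levels and up to a logarithm.

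Several earlier works are close to this question. Norm convergence and rates for minimizers with a given non-convex regularizer are studied in \cite{Gra,NETT}. Conditional stability on a sublevel set of the regularizer gives rates for Tikhonov regularization \cite{CY}, and variational source conditions imply conditional stability \cite{HW}. Here stability is assumed on $\M$ only, and the regularizer is the unknown. Optimization over convex regularizers is considered in \cite{TGV}, for exact recovery in finite dimensions. We are not aware of earlier lower bounds on the rate that cover all weakly convex regularizers. Our upper bounds start from the proximal hull \cite[Example~1.44]{RW} and its smoothing in the manner of Lasry and Lions \cite{LL}. Under the name quadratic envelope, this hull was used in \cite{CGO} to exclude spurious local minimizers in sparse recovery. To obtain the exponent $\theta/(1+\theta)$, we first displace the signals in directions that $\Ao$ hardly sees, using a kernel embedding of Schoenberg type \cite{Sch}.

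\paragraph{Outline:}
Section~\ref{sec:background} fixes the setting and introduces the signal class used for the lower bounds. Section~\ref{sec:upper} constructs regularizers that attain the rates above. Section~\ref{sec:lower} proves that these rates cannot be improved. Section~\ref{sec:conclusion} summarizes the results and lists what remains open.

\section{Background}\label{sec:background}

In all that follows, $\X$ and $\Y$ are real Hilbert spaces with $\dim\X=\infty$, and $\Ao\colon\X\to\Y$ is linear, compact and injective with $\norm{\Ao}=1$. We write $\Ao e_n=\sigma_nf_n$ for its singular system, where $1=\sigma_1\ge\sigma_2\ge\dots>0$. The orthogonal projection $\Po_n$ onto $\X_n=\spn\{e_1,\dots,e_n\}$ satisfies
\begin{equation}\label{eq:proj}
\sigma_n\norm{\Po_nx}\le\norm{\Ao\Po_nx}\le\norm{\Ao x}.
\end{equation}

\subsection{Notation}

We denote the closed ball of radius $\varrho$ around the origin by $B_\varrho$. We write $a\asymp b$ if $a/b$ stays between two positive constants as $\delta\to0$.

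\begin{definition}[Regularizer classes]
For $L\ge1$, the class $\clW_L$ consists of all weakly lower semicontinuous and coercive $\reg\colon\X\to[0,\infty)$ that are $L$-Lipschitz on $B_2$ and for which $\reg+\frac L2\norm{\cdot}^2$ is convex. The subclass $\clC_L$ consists of its convex members. The subclass $\clS_L$ consists of those members that have an $L$-Lipschitz gradient on $B_2$.
\end{definition}

Some bound on the size of $\reg$ is needed to give the choice of $\al$ a meaning, because $\reg$ will be allowed to depend on $\delta$.

For $\reg\in\clW_L$ we use the usual subdifferential $\partial\reg(x)=\partial(\reg+\frac L2\norm{\cdot}^2)(x)-Lx$. It is nonempty and agrees with the Fr\'echet and Clarke subdifferentials. The directional derivative is $\reg'(x;d)=\max\{\ip{\xi,d}:\xi\in\partial\reg(x)\}$, and
\begin{equation}\label{eq:hypo}
\ip{\xi'-\xi,x'-x}\ge-L\norm{x'-x}^2\qquad\text{for }\xi\in\partial\reg(x),\ \xi'\in\partial\reg(x').
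\end{equation}
We also use the following standard fact \cite[Theorem~18.15]{BC}. For a continuous convex function $\Phi$ on a Hilbert space and $\Lambda>0$, three properties are equivalent: $\Phi$ has a $\Lambda$-Lipschitz gradient; $\frac\Lambda2\norm{\cdot}^2-\Phi$ is convex; the conjugate $\Phi^*$ is $(1/\Lambda)$-strongly convex.

\subsection{Worst-case error}

Prior knowledge about the signal is described by a set $\M$ and a fixed exponent $\theta\in(0,1)$.

\begin{cond}[Stable signal class]\label{cond:M}\hfill
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item $\M$ is a nonempty compact subset of $B_1$.
\item\label{S2} There is $K\ge1$ with $\norm{p-q}\le K\norm{\Ao(p-q)}^\theta$ for all $p,q\in\M$.
\end{enumerate}
\end{cond}

\begin{definition}[Worst-case error]
Let $\eta\ge0$. We call $x$ an $\eta$-critical point of $\tik_{\al,y^\delta}$ if
\begin{equation}\label{eq:crit}
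\norm{\Ao^*(\Ao x-y^\delta)+\al\xi}\le\al\eta\qquad\text{for some }\xi\in\partial\reg(x).
\end{equation}
The worst-case error $\err_\M(\reg;\delta,\al,\eta)$ is the supremum of $\norm{x-p}$ over all $p\in\M$, all $y^\delta$ with $\norm{y^\delta-\Ao p}\le\delta$, and all $\eta$-critical points $x$ of $\tik_{\al,y^\delta}$.
\end{definition}

Inequality \eqref{eq:crit} is the stopping rule of \cite{OH23}, without the sign condition that is imposed there on the residual. Testing it with $x-z$, for any $z\in\X$, gives
\begin{equation}\label{eq:test}
\al\ip{\xi,x-z}\le\norm{y^\delta-\Ao z}\,\norm{\Ao(x-z)}-\norm{\Ao(x-z)}^2+\al\eta\norm{x-z}.
\end{equation}

For comparison we recall the hypotheses behind the rates of \cite{OH23}. They concern a selection $G$ of generalized gradients of $\reg$ and the weak limit $x^\ddag$ of the critical points, and they read
\begin{equation}\label{eq:OH}
G(x^\ddag)\in\ran(\Ao^*),\qquad\ip{G(z),x^\ddag-z}\le c\norm{\Ao(z-x^\ddag)}.
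\end{equation}
The second one is required on a certain subset of $\X$. The quantity estimated there is the absolute value of the symmetric Bregman distance $\ip{G(x)-G(x^\ddag),x-x^\ddag}$. Our proofs do not use these results.

\subsection{Example}

The following signal class will be the hard case for all three classes of regularizers. It consists of curves that advance in a well-observed direction and oscillate in a poorly observed one.

\begin{example}[Oscillating curves]\label{ex:curves}
Put $h_i=2^{-i}$ and $r_i=h_i^\theta$. Fix $i_0$ with $r_{i_0}\le1/2$ and $\sum_{i\ge i_0}i^2h_i\le1/2$. To each pair $(i,l)$ with $i\ge i_0$ and $1\le l\le i^2$ assign an interval of length $h_i$ in $[0,1/2]$, in such a way that the interiors are disjoint. Let $s_{i,l}$ be its midpoint, and let $n(l)$ be the smallest $n\ge3$ with $\sigma_n\le2^{-l}$. Define
\[
p_{i,l}(t)=te_1+s_{i,l}e_2+r_i\cos(\pi t/h_i)\,e_{n(l)},\qquad 0\le t\le1/2,
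\]
and let $\M_*$ be the closure of the union of these curves. This set lies in $B_1$. It is compact, because $r_i\to0$ and there are finitely many curves for each $i$.

To verify \ref{S2}, take $p=p_{i,l}(t)$ and $q=p_{i',l'}(t')$ and put $d=\norm{\Ao(p-q)}\le2$. By \eqref{eq:proj}, $\norm{\Po_2(p-q)}\le d/\sigma_2\le2d^\theta/\sigma_2$. For the remaining part of $p-q$ there are two cases.
\begin{enumerate}
\item If $(i,l)=(i',l')$, we use $\abs{t-t'}\le d$. The remaining part has norm at most $r_i\min\{2,\pi d/h_i\}\le\pi d^\theta$.
\item Otherwise $d\ge\sigma_2(h_i+h_{i'})/2$. The remaining part has norm at most $r_i+r_{i'}\le2(2d/\sigma_2)^\theta$.
\end{enumerate}
Hence $\M_*$ satisfies Condition~\ref{cond:M}. The signals $p_{i,i}(0)$ and $p_{i,i}(h_i)$ are at least $2h_i^\theta$ apart, while their data differ by at most $2h_i$. So $\delta^\theta$ is the optimal order on $\M_*$ among all reconstruction methods.
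\end{example}

\section{Rates in the norm}\label{sec:upper}

In this section $\M$ is any set that satisfies Condition~\ref{cond:M}. No assumption on the decay of the singular values is needed.

\subsection{Variance envelopes}

Both constructions use the same building block. Let $\mathbb H$ be a Hilbert space, $\mathcal N\subset\mathbb H$ a nonempty compact subset of $B_2$, $\To$ a linear map from $\mathbb H$ to a Hilbert space with $\norm{\To}\le1$, and $\mu\ge0$. For a probability measure $\nu$ on $\mathcal N$ with barycenter $\bar\nu$ write
\[
\Var(\nu)=\frac12\iint\norm{\To(q-q')}^2\,d\nu(q)\,d\nu(q')=\int\norm{\To q}^2\,d\nu(q)-\norm{\To\bar\nu}^2,
\]
and define
\begin{equation}\label{eq:V}
V(x)=\min_\nu\bigl\{\Var(\nu)+3\norm{x-\bar\nu}^2+\mu\norm{x-\bar\nu}\bigr\}.
\end{equation}

\begin{lemma}[Variance envelope]\label{lem:V}
The minimum in \eqref{eq:V} is attained, and $V$ has the following properties.
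\begin{enumerate}
\item $V$ is nonnegative, zero on $\mathcal N$, coercive and weakly lower semicontinuous. It is $(6\varrho+12+\mu)$-Lipschitz on $B_\varrho$, and $V+2\norm{\To\cdot}^2$ is convex.
\item Let $\nu$ be optimal for $x$, let $v=x-\bar\nu$ and let $\xi\in\partial V(x)$. Then $\xi\in6v+\mu\,\partial\norm{\cdot}(v)$, and for all $p\in\mathcal N$,
\begin{equation}\label{eq:Vineq}
\ip{\xi,x-p}\ge2\Var(\nu)-\int\norm{\To(q-p)}^2\,d\nu(q)+6\norm v^2+\mu\norm v.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The probability measures on $\mathcal N$ form a weak-$*$ compact set. On this set $\Var$ is continuous and $\nu\mapsto\bar\nu$ is weakly continuous. The objective in \eqref{eq:V} is therefore jointly lower semicontinuous when $\mathbb H$ carries the weak topology. This gives attainment and weak lower semicontinuity. Point masses show that $V=0$ on $\mathcal N$. Coercivity and the Lipschitz bound follow from $\norm{\bar\nu}\le2$. After adding $2\norm{\To x}^2$, the objective equals
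\[
\int\norm{\To q}^2\,d\nu(q)+\norm{\To(2x-\bar\nu)}^2+\bigl(3\norm{x-\bar\nu}^2-2\norm{\To(x-\bar\nu)}^2\bigr)+\mu\norm{x-\bar\nu}.
\]
This is jointly convex in $(x,\nu)$, so its minimum over $\nu$ is convex in $x$.

For fixed optimal $\nu$, the objective is a convex function that touches $V$ from above at $x$. Hence $\xi$ is one of its subgradients. Now put $x_t=(1-t)x+tp$, and let $\nu_t$ be $(1-t)\nu$ plus a mass $t$ at $p$. Then $x_t-\bar\nu_t=(1-t)v$, and so
\[
V(x_t)\le(1-t)^2\Var(\nu)+t(1-t)\int\norm{\To(q-p)}^2\,d\nu(q)+3(1-t)^2\norm v^2+\mu(1-t)\norm v,
\]
with equality at $t=0$. On the other hand, $V(x_t)\ge V(x)+t\ip{\xi,p-x}-\mathcal O(t^2)$. Comparing the terms of first order gives \eqref{eq:Vineq}.
\end{proof}

\subsection{Convex and smooth regularizers}

Our first regularizer has a symmetric Bregman distance that controls the norm.

\begin{theorem}[Convex and smooth case]\label{thm:convex}
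There is $\reg\in\clC_{40}\cap\clS_{40}$, depending only on $\Ao$ and $\M$, such that for $\al\asymp\delta$ and $0\le\eta\le1$,
\[
\err_\M(\reg;\delta,\al,\eta)=\mathcal O\bigl(\delta^{\theta/2}+\eta^{\theta/(2-\theta)}\bigr).
\]
\end{theorem}

\begin{proof}
Take $\mathcal N=\M$, $\To=\Ao$ and $\mu=0$ in \eqref{eq:V}, and put $\reg=V+2\norm{\Ao\cdot}^2$. By Lemma~\ref{lem:V}, $\reg\in\clC_{40}$. The function $\reg-5\norm{\cdot}^2$ is a minimum of concave functions, so $\reg$ has a $10$-Lipschitz gradient. Every $p\in\M$ minimizes $V$, which gives $\nabla\reg(p)=4\Ao^*\Ao p$.

Let $x\in\X$ and $p\in\M$, and let $\nu$ and $v$ be as in Lemma~\ref{lem:V}. Write $a=\norm{\Ao(x-p)}$ and $S=\int\norm{\Ao(q-p)}^2\,d\nu(q)$. Then
\[
\Var(\nu)=S-\norm{\Ao(\bar\nu-p)}^2\ge S-2a^2-2\norm v^2.
\]
Together with \eqref{eq:Vineq} this gives
\[
D\coloneqq\ip{\nabla\reg(x)-\nabla\reg(p),x-p}=\ip{\nabla V(x),x-p}+4a^2\ge S+2\norm v^2.
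\]
By \ref{S2} and Jensen's inequality, $\norm{\bar\nu-p}\le KS^{\theta/2}$. Therefore
\begin{equation}\label{eq:Dnorm}
\norm{x-p}\le D^{1/2}+KD^{\theta/2}.
\end{equation}
Now let $x$ be $\eta$-critical for data within $\delta$ of $\Ao p$. From \eqref{eq:test} and $\abs{\ip{\nabla\reg(p),x-p}}\le4a$ we get
\[
D\le\frac{(\delta+4\al)^2}{4\al}+\eta\bigl(D^{1/2}+KD^{\theta/2}\bigr).
\]
Hence $D=\mathcal O(\delta+\eta^{2/(2-\theta)})$, and \eqref{eq:Dnorm} completes the proof.
\end{proof}

This regularizer satisfies \eqref{eq:OH} at every point of $\M$. For $\eta=0$, the theorem is the classical Bregman rate \cite{BO,OH23} converted into a norm rate by \eqref{eq:Dnorm}.

\subsection{Weakly convex regularizers}

The envelope above charges about $h^2$ for mixing signals whose data are a distance $h$ apart. Signals that close in the data may differ by $r=h^\theta$. If an error of order $r$ is accepted anyway, we can displace each signal by a vector of length at most $r$ that is almost invisible to $\Ao$. We choose these vectors so that the charge rises from $h^2$ to about $rh$. The difficulty is to do this without creating inaccurate critical points.

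For $0<g\le r\le1$ and $s\ge0$ define
\[
\kappa_g(s)=\frac r2\Bigl(\sqrt{r^2+s^2}-\sqrt{g^2+s^2}\Bigr),\qquad\psi_g(s)=s^2+2\kappa_g(0)-2\kappa_g(s).
\]
Note that $\psi_r(s)=s^2$. The representation
\[
\kappa_g(s)=\frac{r}{4\sqrt\pi}\int_{g^2}^{r^2}\int_0^\infty t^{-1/2}e^{-tu}e^{-ts^2}\,dt\,du
\]
shows that $\kappa_g$ is a mixture of Gaussians. So $\kappa_g(\norm{y-y'})$ is a positive semidefinite kernel on $\Y$; see \cite{Sch}. The next lemma is a quantitative form of Jensen's inequality for $\psi_g$.

\begin{lemma}[Jensen gap]\label{lem:gap}
Let $Z,Z'$ be independent and identically distributed, with finitely many values in $\Y$. Assume that $\norm Z\le2$ and $\norm{\E Z}\le a+b$ with $a,b\ge0$. Put
\[
Q_g=\E\psi_g(\norm{Z-Z'})-\E\psi_g(\norm Z)+\frac{3r}{g}a^2+5b.
\]
\begin{enumerate}
\item We have $Q_g\ge0$ and $Q_r\ge(\E\norm Z)^2/3$.
\item If $\E\norm Z>3g$, then $Q_g\ge rg/96$.
\end{enumerate}
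\end{lemma}

\begin{proof}
Let $\Phi(z)=\psi_g(\norm z)$ and $\Lambda=3r/g$. The Hessian of $z\mapsto\sqrt{c^2+\norm z^2}$ lies between $0$ and $1/c$. So the Hessian of $\Phi$ lies between $1$ and $2+r/g\le\Lambda$, and $\Phi^*$ is even and $(1/\Lambda)$-strongly convex. Moreover, $\psi_g(0)=0$ and
\begin{equation}\label{eq:psi}
\frac{rs}{\sqrt{g^2+s^2}}\le\psi_g'(s)\le2s+r,\qquad\psi_g(s)\ge r(s-g).
\end{equation}
Put $N=\nabla\Phi(Z)$ and $N'=\nabla\Phi(Z')$, so that $\norm N=\psi_g'(\norm Z)\le5$. The Fenchel--Young inequality at $(N-N')/2$ and the strong convexity of $\Phi^*$ give
\[
\Phi(Z-Z')\ge\frac12\ip{N-N',Z-Z'}-\frac{\Phi^*(N)+\Phi^*(N')}{2}+\frac{\norm{N+N'}^2}{8\Lambda}.
\]
We take expectations and use $\Phi(Z)=\ip{N,Z}-\Phi^*(N)$ to obtain
\[
\E\Phi(Z-Z')-\E\Phi(Z)\ge\frac{\E\norm N^2+\norm{\E N}^2}{4\Lambda}-\ip{\E N,\E Z}\ge\frac{\E\norm N^2}{4\Lambda}-\Lambda a^2-5b.
\]
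Thus $Q_g\ge\frac{g}{12r}\E\norm N^2$. This proves (1), since $N=2Z$ when $g=r$.

For (2), suppose that $Q_g<rg/96$. Then $\E\norm N^2\le r^2/8$. By \eqref{eq:psi}, $\norm Z>g$ implies $\norm N^2\ge r^2/2$, so this event has probability at most $1/4$. We keep only the two events on which exactly one of $\norm Z,\norm{Z'}$ exceeds $g$, and get
\[
\E\Phi(Z-Z')\ge\frac32\,\E\psi_g\bigl((\norm Z-g)_+\bigr)\ge\frac32\,\E\bigl[\Phi(Z)-g\norm N\bigr].
\]
The last step uses that $\psi_g$ is convex and increasing. It follows that
\[
\E\Phi(Z)\le2Q_g+3g\,\E\norm N\le\Bigl(\frac1{48}+\frac3{\sqrt8}\Bigr)rg\le2rg.
\]
By \eqref{eq:psi} this gives $\E\norm Z\le3g$.
\end{proof}

We can now construct the regularizer for one scale $h$. The main estimate is \eqref{eq:main}; the other two are needed when several scales are combined.

\begin{proposition}[Displaced signals]\label{prop:scale}
Let $0<\eps\le h\le1$ and $r=h^\theta$. There are $\reg\in\clW_{40}$, an index $m$, and for each $p\in\M$ a point $\tilde p\in B_2$ with
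\[
\norm{\tilde p-p}\le r,\qquad\norm{\Ao(\tilde p-p)}\le\eps,
\]
such that the following estimates hold for all $x\in\X$ and $\xi\in\partial\reg(x)$.
\begin{enumerate}
\item For all $p\in\M$, with $C_1$ depending only on $\theta$ and $K$,
\begin{equation}\label{eq:main}
\norm{x-\tilde p}\le C_1r+\frac{C_1}{h}\Bigl(\ip{\xi,x-\tilde p}+\frac{3r}{h}\norm{\Ao(x-\tilde p)}^2\Bigr).
\end{equation}
\item\label{it:far} $\ip{\xi,x-z}\ge-42$ for all $z\in B_2$.
\item\label{it:near} $\ip{\xi,x-z}\ge-30\sigma_m^{-1}\norm{\Ao(x-z)}$ whenever $\dist(z,\M)\le r/2$.
\end{enumerate}
Moreover, on each ball $\reg$ and its Lipschitz constant are bounded independently of $h$ and $\eps$.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $J$ be the largest integer with $2^Jh\le r$. Put $c_0=(1-2^{\theta-1})/2$ and
\[
\kappa=c_0\sum_{j=0}^J2^{-j(1-\theta)}\kappa_{2^jh},\qquad\psi(s)=s^2+2\kappa(0)-2\kappa(s).
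\]
The weights in $\kappa$ sum to at most $1/2$, so $\kappa(0)\le r^2/4$. The function $\psi$ is a convex combination of the $\psi_{2^jh}$, with these weights, and of $\psi_r$, with weight at least $1/2$.

Choose $n$ with $\sigma_{n+1}\le\eps$ and $\norm{p-\Po_np}\le\eps/4$ on $\M$. Let $\M_0\subset\M$ be a finite $(\eps/4)$-net, and put $m=n+\abs{\M_0}$. Since $\kappa$ defines a positive semidefinite kernel, there are vectors $w_q\in\spn\{e_{n+1},\dots,e_m\}$ with
\[
\ip{w_q,w_{q'}}=\kappa\bigl(\norm{\Ao\Po_n(q-q')}\bigr)\qquad\text{for }q,q'\in\M_0.
\]
In particular $\norm{w_q}\le r/2$. For $q\in\M_0$ put $\tilde q=\Po_nq+w_q$. For any $p\in\M$, let $p_0$ be a nearest point of $\M_0$ and put $\tilde p=\tilde p_0$. Since $\norm{\Po_np_0-p}\le\eps/2$, the stated bounds on $\tilde p$ hold.

The map $\To x=(\Ao\Po_nx,\,x-\Po_nx)$ has norm at most one, and
\begin{equation}\label{eq:iso}
\norm{\To(\tilde q-\tilde q')}^2=\psi\bigl(\norm{\Ao\Po_n(q-q')}\bigr)\qquad\text{for }q,q'\in\M_0.
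\end{equation}
Let $V$ be the envelope \eqref{eq:V} on $\X_m$ for this $\To$, the set $\mathcal N=\{\tilde q:q\in\M_0\}$ and $\mu=6$. With $x_\perp=x-\Po_mx$, define
\[
\reg(x)=V(\Po_mx)+U(x),\qquad U(x)=(\norm{x_\perp}-r)_+^2.
\]
Lemma~\ref{lem:V} gives $\reg\in\clW_{40}$ and the uniform bounds on balls. Every $\xi\in\partial\reg(x)$ has the form $\xi_1+\nabla U(x)$ with $\xi_1\in\partial V(\Po_mx)$. Let $\nu$ be optimal for $\Po_mx$, and let $v=\Po_mx-\bar\nu$.

\emph{Proof of (1).} Let $q$ be a random element of $\M_0$ such that $\tilde q$ has law $\nu$. Put
\[
Z=\Ao\Po_n(q-p_0),\qquad d=\E\norm Z,\qquad a=\norm{\Ao(x-\tilde p)},
\]
and let $Z'$ be an independent copy of $Z$. Since $\E Z=\Ao\Po_n(x-\tilde p-v)$, we have $\norm{\E Z}\le a+\norm v$. Furthermore,
\[
\ip{\nabla U(x),x-\tilde p}=2(\norm{x_\perp}-r)_+\norm{x_\perp}\ge h(\norm{x_\perp}-r)_+.
\]
Combining this with \eqref{eq:Vineq} and \eqref{eq:iso} gives
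\begin{equation}\label{eq:split}
\ip{\xi,x-\tilde p}+\frac{3r}{h}a^2\ge Q+\norm v+h(\norm{x_\perp}-r)_+,
\end{equation}
where
\[
Q=\E\psi(\norm{Z-Z'})-\E\psi(\norm Z)+\frac{3r}{h}a^2+5\norm v.
\]
We apply Lemma~\ref{lem:gap} with $b=\norm v$. The number $Q$ is at least the convex combination of the $Q_{2^jh}$ and $Q_r$ that corresponds to $\psi$, and all of these are nonnegative. Hence $Q\ge0$, and for $d>3h$ there are two cases.
\begin{itemize}
\item If $d\le6r$, take the largest $j\le J$ with $3\cdot2^jh<d$. Then $2^jh\ge d/12$, and
\[
Q\ge c_02^{-j(1-\theta)}\frac{r2^jh}{96}=\frac{c_0}{96}h(2^jh)^\theta\ge\frac{c_0}{1152}hd^\theta.
\]
\item If $d>6r$, then $Q\ge d^2/6\ge r^{2-\theta}d^\theta/6\ge hd^\theta/6$, because $\theta(2-\theta)\le1$.
\end{itemize}
For every value of $d$ we therefore have $Q\ge c_1h(d^\theta-3r)_+$ with $c_1=c_0/1152$.

Next, $\norm{\Ao(q-p_0)}\le\norm Z+h$. So \ref{S2} and Jensen's inequality give
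\[
\norm{\bar\nu-\tilde p}\le\E\norm{q-p_0}+r\le K(d+h)^\theta+r\le Kd^\theta+2Kr.
\]
Consequently,
\[
\norm{x-\tilde p}\le(\norm{x_\perp}-r)_++\norm v+K(d^\theta-3r)_++6Kr.
\]
Together with \eqref{eq:split}, this proves \eqref{eq:main} with $C_1=K/c_1$.

\emph{Proof of (2) and (3).} Let $z\in B_2$ and $t=\norm{\Po_m(x-z)}$. We have $\norm{\xi_1-6v}\le6$ and $\norm{v-\Po_m(x-z)}\le4$. Since $U$ is convex and nonnegative, it follows that
\[
\ip{\xi,x-z}\ge6t^2-30t-U(z).
\]
As $U(z)\le4$, this gives (2). If $\dist(z,\M)\le r/2$, then $z\in B_2$ and $U(z)=0$, and (3) follows from \eqref{eq:proj}.
\end{proof}

The rate now follows by matching the scale to the noise level.

\begin{theorem}[Weakly convex case]\label{thm:weak}
There are $c,C>0$, depending only on $\theta$ and $K$, with the following property. Let $\delta>0$, $0<\al\le\delta^{1-\theta}$ and $\eta\ge0$ satisfy $\delta^2/\al+\eta\le c$. Then some $\reg\in\clW_{40}$, which depends on $\delta$, $\al$ and $\eta$, satisfies
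\[
\err_\M(\reg;\delta,\al,\eta)\le C\Bigl((\delta^2/\al)^{\theta/(1+\theta)}+\eta^\theta\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\tau=\delta^2/\al$, $C_0=\max\{2C_1,6^{1/(1-\theta)}\}$ and $h=C_0(\tau^{1/(1+\theta)}+\eta)$. For small $c$ we have $h\le1$. From $\tau\ge\delta^{1+\theta}$ we get $h\ge C_0\delta$, and so $r=h^\theta$ satisfies $3\al r/h\le1/2$. Take $\reg$ from Proposition~\ref{prop:scale} with $\eps=\delta$.

Let $x$ be $\eta$-critical for data $y^\delta$ within $\delta$ of $\Ao p$, and let $a=\norm{\Ao(x-\tilde p)}$. Since $\norm{y^\delta-\Ao\tilde p}\le2\delta$, inequality \eqref{eq:test} gives
\[
\ip{\xi,x-\tilde p}+\frac{3r}{h}a^2\le\frac{2\delta a-a^2/2}{\al}+\eta\norm{x-\tilde p}\le2\tau+\eta\norm{x-\tilde p}.
\]
We insert this into \eqref{eq:main} and use $\tau\le hr$ and $C_1\eta/h\le1/2$. The result is $\norm{x-\tilde p}\le6C_1r$. Hence $\norm{x-p}\le(6C_1+1)h^\theta$.
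\end{proof}

\begin{remark}[Relation to the earlier hypotheses]
The regularizers of Proposition~\ref{prop:scale} lie within the framework of \cite{OH22,OH23}. By Lemma~\ref{lem:V}(2) and $\Var(\nu)\le4$, each $\xi\in\partial\reg(x_0)$ satisfies
\[
\reg(x_0)+\ip{\xi,x-x_0}\le\reg(x)+\phi(x),\qquad\phi(x)=4+3(\norm x+2)^2+6(\norm x+2).
\]
So $\xi$ is a $\phi$-relative subgradient in the sense of those papers. For $p\in\M$ we have $\partial\reg(p)\subset\X_m\subset\ran(\Ao^*)$, and Proposition~\ref{prop:scale}\ref{it:near} is the second hypothesis in \eqref{eq:OH}. The constants in \eqref{eq:OH} depend on $h$ and $\eps$.
\end{remark}

\subsection{A fixed regularizer}

Widely separated scales can be combined into one regularizer.

\begin{corollary}[Fixed regularizer]\label{cor:fixed}
There are $\reg\in\clW_{40}$ and a sequence $\delta_k\to0$ such that
\[
\err_\M(\reg;\delta_k,\delta_k,0)\le\delta_k^{\theta/(1+\theta)}\log(1/\delta_k)\qquad\text{for all }k\ge1.
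\]
\end{corollary}

\begin{proof}
We choose $1=\delta_0>\delta_1>\cdots$ recursively. Write $h_k=\delta_k^{1/(1+\theta)}$ and $r_k=h_k^\theta$, so that $h_kr_k=\delta_k$. For $k\ge1$, let $\reg_k$ and $m_k$ be given by Proposition~\ref{prop:scale} with $h=h_k$ and $\eps=\delta_k$. The numbers
\[
\omega_k=2^{-k}\delta_{k-1},\qquad b_k=2+\sum_{1\le j<k}\frac{30}{\sigma_{m_j}},\qquad\Gamma_k=1+C_1+\frac{C_1}{\omega_k}\Bigl(\frac{b_k^2}{2}+42\Bigr)
\]
depend only on the earlier steps. We may therefore take $\delta_k$ so small that $r_k\le r_{k-1}/2$, $3r_k^2\le1/2$ and $\Gamma_k\le\log(1/\delta_k)$. Put $\reg=\sum_{j\ge1}\omega_j\reg_j$. This belongs to $\clW_{40}$, since $\sum_j\omega_j\le1$.

Fix $k$, and let $(x,\xi)$ satisfy \eqref{eq:crit} with $\al=\delta_k$, $\eta=0$ and data within $\delta_k$ of $\Ao p$. Let $\tilde p$ be the displaced signal of step $k$, and let $a=\norm{\Ao(x-\tilde p)}$. By dominated convergence, directional derivatives of $\reg$ can be taken term by term. Hence there are $\xi_j\in\partial\reg_j(x)$ with
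\[
\sum_j\omega_j\ip{\xi_j,x-\tilde p}=-\reg'(x;\tilde p-x)\le\ip{\xi,x-\tilde p}\le2a-a^2/\delta_k.
\]
We use Proposition~\ref{prop:scale}\ref{it:near} for $j<k$ and Proposition~\ref{prop:scale}\ref{it:far} for $j>k$. Since $\sum_{j>k}\omega_j\le\delta_k$ and $3r_k/h_k\le1/(2\delta_k)$, we get
\[
\omega_k\Bigl(\ip{\xi_k,x-\tilde p}+\frac{3r_k}{h_k}a^2\Bigr)\le b_ka-\frac{a^2}{2\delta_k}+42\delta_k\le\Bigl(\frac{b_k^2}{2}+42\Bigr)\delta_k.
\]
Now \eqref{eq:main} gives $\norm{x-p}\le\Gamma_kr_k$.
\end{proof}

\section{Converse results}\label{sec:lower}

We now work with the class $\M_*$ of Example~\ref{ex:curves} and add one assumption on the operator. It holds for polynomial and for geometric decay of the singular values.

\begin{cond}[No spectral gaps]\label{cond:A}
There is $\rho\in(0,1)$ with $\sigma_{n+1}\ge\rho\sigma_n$ for all $n$.
\end{cond}

Under this condition the indices of Example~\ref{ex:curves} satisfy
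\begin{equation}\label{eq:sigma}
\rho^22^{-l}\le\sigma_{n(l)}\le2^{-l}.
\end{equation}

\subsection{Tilted functionals}

Both noise and inexactness add a linear term to the Tikhonov functional. We first bound the size of the linear term that a regularizer can withstand.

Fix one curve $p=p_{i,l}$, and write $h=h_i$, $r=r_i$, $s=s_{i,l}$, $e=e_{n(l)}$, $f=f_{n(l)}$ and $\sigma=\sigma_{n(l)}$. Let $y(t)=\Ao(te_1+se_2)$. Given $\reg\in\clW_L$ and $\al,\lambda>0$, let $x_\pm(t)$ be any global minimizer of
\begin{equation}\label{eq:tilt}
x\mapsto\tik_{\al,y(t)}(x)\mp\lambda\ip{x,e}.
\end{equation}
Minimizers exist, because up to a constant \eqref{eq:tilt} is the Tikhonov functional for the data $y(t)\pm(\lambda/\sigma)f$.

\begin{lemma}[Admissible tilt]\label{lem:tilt}
Assume that $6h\le r\le1/12$ and that $\norm{x_\pm(t)-p(t)}\le r/2$ for all $t\in[0,1/2]$ and both signs.
\begin{enumerate}
\item If $\reg\in\clC_L\cup\clS_L$, then $\lambda r\le6\al Lh^2$.
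\item If $\reg\in\clW_L$, then $\lambda r\le52\al Lhr$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality condition for \eqref{eq:tilt} provides $\xi_\pm(t)\in\partial\reg(x_\pm(t))$ with
\begin{equation}\label{eq:opt}
\al\xi_\pm(t)=\Ao^*(y(t)-\Ao x_\pm(t))\pm\lambda e.
\end{equation}
Put $u_\pm(t)=t-\ip{x_\pm(t),e_1}$, which equals $\al\ip{\xi_\pm(t),e_1}$. Since $x_\pm(t)$ lies in the interior of $B_2$,
\begin{equation}\label{eq:ubound}
\abs{u_\pm(t)}\le\al L.
\end{equation}
Let $W_\pm(t)$ be the minimal value of \eqref{eq:tilt}. The function $W_\pm(t)-t^2/2$ is finite on $\mathbb R$ and is an infimum of affine functions. Hence $W_\pm$ is locally Lipschitz. For fixed $x=x_\pm(t)$, the expression \eqref{eq:tilt} touches $W_\pm$ from above at $t$. So $W_\pm'(t)=u_\pm(t)$ wherever the derivative exists.

Inserting each minimizer into the other functional gives
\[
-2\lambda\ip{x_+(t),e}\le W_+(t)-W_-(t)\le-2\lambda\ip{x_-(t),e}.
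\]
At $t=jh$ we have $\ip{p(t),e}=(-1)^jr$. So $W_+-W_-$ is at most $-\lambda r$ there for even $j$, and at least $\lambda r$ for odd $j$. Consequently each interval $(jh,(j+1)h)$ with $0\le j<1/(2h)$ contains a point $t_j$ at which both $W_\pm$ are differentiable and
\begin{equation}\label{eq:osc}
(-1)^j\bigl(u_+(t_j)-u_-(t_j)\bigr)\ge\Omega\coloneqq2\lambda r/h.
\end{equation}

\emph{Proof of (1).} If $\reg$ is convex, then \eqref{eq:tilt} is jointly convex in $(x,t)$. So $W_\pm$ is convex, and $u_\pm(t_j)$ is nondecreasing in $j$.

If $\reg\in\clS_L$, substitute $x=te_1+z$. By the accuracy assumption, for $t\in[0,1/2]$,
\[
W_\pm(t)=\min_{\norm z\le1}\Bigl\{\tfrac12\norm{\Ao(z-se_2)}^2\mp\lambda\ip{z,e}+\al\reg(te_1+z)\Bigr\}.
\]
So $W_\pm(t)-\al Lt^2/2$ is concave on $[0,1/2]$, and $u_\pm(t_j)-\al Lt_j$ is nonincreasing in $j$.

In both cases \eqref{eq:ubound} shows that each of the sequences $(u_\pm(t_j))_j$ has total variation at most $3\al L$. By \eqref{eq:osc}, their difference has total variation at least $2\Omega(\frac1{2h}-1)\ge\frac{\Omega}{2h}$. Hence $\Omega\le12\al Lh$, which is (1).

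\emph{Proof of (2).} Let $t,t'\in[0,1/2]$ with $r\le t'-t\le3r$. Let $(x,\xi,u)$ and $(x',\xi',u')$ belong to $t$ and $t'$, each with an arbitrary sign. Put $\Delta=x'-x$ and $\Delta_1=\ip{\Delta,e_1}=(t'-t)-(u'-u)$. The accuracy assumption gives $\abs{\ip{\Delta,e}}\le3r$ and $\norm\Delta\le6r$. From \eqref{eq:hypo}, \eqref{eq:opt} and $\norm{\Ao\Delta}\ge\abs{\Delta_1}$ we obtain
\begin{align*}
-36\al Lr^2\le\al\ip{\xi'-\xi,\Delta}&\le(t'-t)\Delta_1-\Delta_1^2+6\lambda r\\
&=(t'-t)(u'-u)-(u'-u)^2+6\lambda r.
\end{align*}
Since $t'-t\ge r$ and $6\lambda\le\Omega/2$, this implies
\begin{equation}\label{eq:step}
u'\ge u-\Omega/2-36\al Lr.
\end{equation}

Let $k_*$ be the largest integer with $(2k_*+1)r\le1/2$, so that $k_*\ge1/(8r)$. For $0\le k\le k_*$ pick one of the points $t_j$ in $[2kr,(2k+1)r]$. Consecutive chosen points are between $r$ and $3r$ apart. Let $\underline u_k$ and $\overline u_k$ be the smaller and the larger of the two values $u_\pm$ at the $k$-th point. By \eqref{eq:step} and \eqref{eq:osc},
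\[
\underline u_{k+1}\ge\overline u_k-\Omega/2-36\al Lr\ge\underline u_k+\Omega/2-36\al Lr.
\]
Summing over $k$ and using \eqref{eq:ubound} gives $k_*(\Omega/2-36\al Lr)\le2\al L$. Thus $\Omega/2\le52\al Lr$, which is (2).
\end{proof}

\subsection{Lower bounds}

It remains to select a curve on which noise and inexactness produce a larger tilt than Lemma~\ref{lem:tilt} allows.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Condition~\ref{cond:A} hold, and let $L\ge1$ and $0<\beta<1$. There are $c,\delta_0>0$ such that the following bounds hold whenever $0<\delta\le\delta_0$, $\delta^{2-\beta}\le\al\le1$ and $0\le\eta\le\delta^\beta$.
\begin{enumerate}
\item For every $\reg\in\clC_L\cup\clS_L$,
\[
\err_{\M_*}(\reg;\delta,\al,\eta)\ge c\Bigl((\delta^2/\al)^{\theta/2}+\eta^{\theta/(2-\theta)}\Bigr).
\]
\item For every $\reg\in\clW_L$,
\[
\err_{\M_*}(\reg;\delta,\al,\eta)\ge c\Bigl((\delta^2/\al)^{\theta/(1+\theta)}+\eta^\theta\Bigr).
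\]
\end{enumerate}
For $\eta=0$ the same bounds hold for the worst-case error of any selection of global minimizers.
\end{theorem}

\begin{proof}
Let $\gamma=2$ in case (1) and $\gamma=1+\theta$ in case (2). In both cases the conclusion of Lemma~\ref{lem:tilt} implies $\lambda r\le52\al Lh^\gamma$. Put
\[
\tau=\delta^2/\al,\qquad H=\max\bigl\{\tau^{1/\gamma},\eta^{1/(\gamma-\theta)}\bigr\},\qquad\eps_0=\frac{\rho^2}{500L}.
\]
Choose $i$ such that $h=2^{-i}$ satisfies $\eps_0H/2<h\le\eps_0H$, and let $r=h^\theta$. Choose $l$ with $\delta/(4r)<2^{-l}\le\delta/(2r)$.

We check that this curve belongs to $\M_*$ when $\delta$ is small. The assumptions give $\delta^{2/(1+\theta)}\le H\le\delta^{\beta/2}$. The upper bound yields $i\ge\frac\beta2\log_2(1/\delta)\ge i_0$ and $6h\le r\le1/12$. The lower bound yields $r\ge\delta$, and hence $l\ge1$. Finally, $l\le\log_2(4/\delta)\le i^2$.

By \eqref{eq:sigma} we have $\rho^2\delta/4\le\sigma r\le\delta/2$. Take $\lambda=\sigma\delta/2+\al\eta$ and consider the data $y^\delta=y(t)\pm\frac\delta2f$. They satisfy
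\[
\norm{y^\delta-\Ao p(t)}\le\delta/2+\sigma r\le\delta,
\]
and \eqref{eq:opt} becomes
\[
\Ao^*(\Ao x_\pm(t)-y^\delta)+\al\xi_\pm(t)=\pm\al\eta e.
\]
So $x_\pm(t)$ is an $\eta$-critical point of $\tik_{\al,y^\delta}$. For $\eta=0$ it is an arbitrary global minimizer of this functional.

Since $h\le\eps_0H$ and $\gamma-\theta\ge1$, at least one of $\tau$ and $\eta h^\theta$ is no smaller than $h^\gamma/\eps_0$. Therefore
\[
\frac{\lambda r}{\al}\ge\frac{\rho^2\tau}{8}+\eta h^\theta\ge\frac{\rho^2}{8\eps_0}h^\gamma>52Lh^\gamma.
\]
By Lemma~\ref{lem:tilt}, $\norm{x_\pm(t)-p(t)}>r/2\ge\frac12(\eps_0H/2)^\theta$ for some $t$ and some sign. This proves both bounds.
\end{proof}

Theorems~\ref{thm:convex}, \ref{thm:weak} and \ref{thm:lower} together give the table of the introduction.

\begin{corollary}[Sharp rates]\label{cor:sharp}
Let Condition~\ref{cond:A} hold, and let $L\ge40$, $\al\asymp\delta$ and $0\le\eta\le\delta^\beta$ for some $\beta>0$. Then, as $\delta\to0$,
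\begin{align*}
\inf_{\reg\in\clC_L}\err_{\M_*}(\reg;\delta,\al,\eta)\asymp\inf_{\reg\in\clS_L}\err_{\M_*}(\reg;\delta,\al,\eta)&\asymp\delta^{\theta/2}+\eta^{\theta/(2-\theta)},\\
\inf_{\reg\in\clW_L}\err_{\M_*}(\reg;\delta,\al,\eta)&\asymp\delta^{\theta/(1+\theta)}+\eta^\theta.
\end{align*}
The upper bounds hold for every class that satisfies Condition~\ref{cond:M}.
\end{corollary}

\begin{remark}[Fixed regularizers]
Let $\reg\colon\X\to[0,\infty)$ be any fixed weakly convex, weakly lower semicontinuous and coercive functional. It is locally Lipschitz, so its subgradients are bounded near the compact set $\M_*$. The Lipschitz bound enters the proof only through \eqref{eq:ubound}, at points within $r/2$ of $\M_*$. Hence Theorem~\ref{thm:lower}(2) applies to $\reg$, with constants that depend on $\reg$. For $\al=\delta$ and $\eta=0$ it gives an error of at least $c\delta^{\theta/(1+\theta)}$ at every small noise level. By Corollary~\ref{cor:fixed}, this statement becomes false if the exponent is decreased.
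\end{remark}

\begin{remark}[Stopping tolerance]
The Bregman estimate $\mathcal O(\delta+\eta)$ of \cite{OH23} calls for a tolerance $\eta$ of order $\delta$. For the worst-case norm error a larger tolerance is enough. By Corollary~\ref{cor:sharp}, the choice $\eta=\delta^\beta$ preserves the optimal rate in the convex and smooth classes if and only if $\beta\ge1-\theta/2$. In the weakly convex class it does so if and only if $\beta\ge1/(1+\theta)$.
\end{remark}

\begin{remark}[Other parameter choices]
Let $\eta=0$, $L\ge40$ and $\al=\delta^a$ with $0<a<2$. By Theorem~\ref{thm:lower}, regularizers from $\clC_L\cup\clS_L$ miss the rate $\delta^\theta$ on $\M_*$ for every such $a$. Noise-adapted regularizers from $\clW_L$ attain it if and only if $a\le1-\theta$. Necessity is again Theorem~\ref{thm:lower}. Sufficiency is Theorem~\ref{thm:weak} for $a=1-\theta$, and for smaller $a$ one multiplies that regularizer by $\delta^{1-\theta-a}$.
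\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined how far the Bregman rates of critical point regularization can be turned into norm rates by designing the regularizer. For operators satisfying Condition~\ref{cond:A}, the choice $\al\asymp\delta$ and the worst signal class with stability exponent $\theta$, convex and smooth regularizers lose exactly half of the exponent. Weakly convex regularizers adapted to the noise level within uniform bounds reach $\theta/(1+\theta)$ and no more. In each case global minimizers obey the same lower bound. The loss therefore comes from the regularity of $\reg$ and the parameter choice, and exact minimization would not remove it.

Some questions remain open. We do not know whether one fixed weakly convex regularizer can attain the exponent $\theta/(1+\theta)$ at all small noise levels. Our lower bounds use the same $\al$ for all data of a given noise level, so they do not cover the discrepancy principle proposed in \cite{OH23}. Nor do they exclude that a particular selection of non-minimizing critical points converges faster.

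\begin{thebibliography}{99}

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems}, 20:1411--1421, 2004.

\bibitem{CGO} M.~Carlsson, D.~Gerosa, and C.~Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283.

\bibitem{CY} J.~Cheng and M.~Yamamoto. One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization. \emph{Inverse Problems}, 16:L31--L38, 2000.

\bibitem{ESH} A.~Ebner, M.~Schwab, and M.~Haltmeier. Error estimates for data-driven weakly convex frame-based image regularization. arXiv:2406.17461.

\bibitem{GNU} A.~Goujon, S.~Neumayer, and M.~Unser. Learning weakly convex regularizers for convergent image-reconstruction algorithms. arXiv:2308.10542.

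\bibitem{Gra} M.~Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. \emph{Inverse Problems}, 26:115014, 2010.

\bibitem{HW} T.~Hohage and F.~Weidling. Verification of a variational source condition for acoustic inverse medium scattering problems. \emph{Inverse Problems}, 31:075006, 2015.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.

\bibitem{NETT} H.~Li, J.~Schwab, S.~Antholzer, and M.~Haltmeier. NETT: solving inverse problems with deep neural networks. \emph{Inverse Problems}, 36:065005, 2020.

\bibitem{OH22} D.~Obmann and M.~Haltmeier. Convergence analysis of critical point regularization with non-convex regularizers. arXiv:2207.14480.

\bibitem{OH23} D.~Obmann and M.~Haltmeier. Convergence rates for critical point regularization. arXiv:2302.08830.

\bibitem{OHH} D.~Obmann, G.~Hwang, and M.~Haltmeier. Convergence analysis of equilibrium methods for inverse problems. arXiv:2306.01421.

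\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sch} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39:811--841, 1938.

\bibitem{SBMS} Z.~Shumaylov, J.~Budd, S.~Mukherjee, and C.-B. Sch\"onlieb. Weakly convex regularisers for inverse problems: convergence of critical points and primal-dual optimisation. arXiv:2402.01052.

\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

\end{thebibliography}

\end{document}
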